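\documentclass[draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\ord}{ord}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Refined Singleton Bounds and Polynomial-Time List Decoding for Coherent Network Error Correction with One or More Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yeung and Ngai proved that, for given local encoding kernels over a large enough field, one codebook attains the refined Singleton bound at all sink nodes of a single-source acyclic network. A sink node with redundancy $\delta_t$ then corrects $\lfloor\delta_t/2\rfloor$ errors. We strengthen this conclusion for codes on packets. For acyclic networks with any number of sources and any linear kernels over any finite field $\F_q$, we construct linear codebooks that attain the refined Singleton bound at every sink node with $\delta_t\ge0$. For every $L$ simultaneously, such a node can also recover from $\lfloor L\delta_t/(L+1)\rfloor$ errors with a list of at most $L$ codewords. When $L$ is less than the number of packet values, no codebooks of the same sizes can handle more than one further error. The packet length is a polynomial, of high degree, in the number of source edges. Construction and decoding are deterministic and take time polynomial in the size of the network, $\log q$ and the characteristic of the field. This polynomial does not depend on $L$ or on the number of sources, so $\delta_t-1$ errors are list decoded in polynomial time.
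\end{abstract}

\begin{IEEEkeywords}
Network error correction, Singleton bound, list decoding, multiple sources, rank metric, network code construction.
\end{IEEEkeywords}

\section{Introduction}

In a linear network code \cite{flow,linear,alg}, a node forwards linear combinations of the packets it receives. This achieves the multicast capacity, but it also lets one corrupted packet reach every input of a sink node. Network error correction, introduced by Cai and Yeung \cite{nec}, asks how many corrupted edges can be tolerated at a given rate.

\subsection{Network Error Correction and List Decoding}

Yang, Yeung and Ngai \cite{YYN} studied this question for one source and a given set of local encoding kernels. Let $\omega$ be the rate and $r_t$ the rank of the transfer matrix to sink node $t$, and call $\delta_t=r_t-\omega$ the redundancy at $t$. They showed that the minimum distance at $t$ is at most $\delta_t+1$ (see also Zhang \cite{zhang}), and that over a large field one codebook attains this refined Singleton bound at all sink nodes. Their algorithms, like that of Matsumoto \cite{matsumoto}, take time exponential in the distance, and they left fast decoding as an open problem. The required field size was later reduced in \cite{GFZ,GY} and, for special topologies, in \cite{WS}.

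For one source and unique decoding, rank-metric codes solve the algorithmic problem: with packets of polynomial length, Gabidulin codes attain the bound and correct $\lfloor\delta_t/2\rfloor$ errors in polynomial time \cite{SKK,SK}. For several sources, Dikaliotis \emph{et al.} \cite{multi} determined the rate region and gave efficient codes built on a tower of field extensions. The tower has one level per source, so the packet length is exponential in the number of sources.

More errors can be handled if the decoder may output $L$ candidates. For a classical code with redundancy $\delta$, the benchmark is the generalized Singleton radius $L\delta/(L+1)$ of Shangguan and Tamo \cite{ST}; see also \cite{roth}. Generic Reed--Solomon codes attain it \cite{BGM}. Folded Reed--Solomon codes approach it \cite{CZ}, and they have a randomized decoder that is polynomial in the inverse of the gap to capacity \cite{AHS}. That decoder guesses error-free coordinates. At a sink node of a network there may be no such coordinate.

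In the rank metric, Guo, Xing, Yuan and Zhang \cite{GXYZ} proved that random Gabidulin codes over large enough fields attain the generalized Singleton radius; for arbitrary base fields see \cite{YZ}. These results give no decoding algorithm. Guruswami, Wang and Xing \cite{GWX} list decode explicit subcodes of Gabidulin codes in polynomial time at a fixed gap to capacity, with a list-size bound exponential in the inverse of the gap. Finding a nearest codeword is NP-hard for Reed--Solomon codes \cite{GV} and for Gabidulin codes \cite{gaborit}.

\subsection{Paper Outline}

We keep the setting of \cite{YYN}, in which the kernels are given, and allow any number of sources. We construct codebooks with minimum distance exactly $\delta_t+1$ at each sink node that are list decodable to the radius $\lfloor L\delta_t/(L+1)\rfloor$ for all $L$ at once. There is no loss in rate or radius, and a single polynomial bounds the decoding time for all $L$. To our knowledge this is new for one source. For several sources, the case $L=1$ already replaces the exponential packet length of \cite{multi} by a polynomial one. Our codes are vector-linear with long packets; we do not lower the field size needed by scalar codes.

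The construction starts from codes in which the columns of every small subcode span a large space. This is the dimension expansion of \cite{FG,GRX}, and we derive it from the folded Wronskian argument of Guruswami and Kopparty \cite{GK}. Multiplying by a second such code turns the search for low-rank errors into an eigenvector problem. This is a matrix blow-up in the sense of \cite{IQS}; subspace designs are used to choose blow-ups in \cite{matching}. These tools are accurate only up to a small loss. We remove the loss by deforming the code inside a skew polynomial ring, following the idea of the regularity lemma of Ivanyos, Qiao and Subrahmanyam \cite{IQS}, and we show that the deformed code can still be decoded. The first step of the decoder uses an observation of Metzner and Kapturowski \cite{MK} on interleaved codes, together with an outer code in the manner of Guruswami and Xing \cite{GX}.

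Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:bounds} proves the upper bounds. Section~\ref{sec:construction} states the main theorem and constructs the codebooks. Section~\ref{sec:decoding} gives the decoder and completes the proof.

\section{Network List-Decoding Problem}\label{sec:problem}

\subsection{Problem Formulation}

The network is a directed acyclic graph with edge set $\cE$, a set $\cS$ of source nodes without incoming edges, and a set of sink nodes. Source $s$ has $n_s$ outgoing edges, and $n=\sum_s n_s$. Each edge carries a \emph{packet}, which is a column vector in $\F_q^m$. The local encoding kernels are given elements of $\F_q$. They determine, for each sink node $t$, a transfer matrix $\bF_t$ with one row for each edge of the network and one column for each edge entering $t$ \cite{alg,YYN}. For $S\subseteq\cS$, let $\bF_{S,t}$ consist of the rows of the edges leaving $S$, and put $r_t(S)=\rank\bF_{S,t}$.

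Source $s$ has an integer rate $1\le\omega_s\le n_s$ and a codebook $\cC_s\subseteq\F_q^{m\times n_s}$ of size $q^{m\omega_s}$. The codebook is \emph{linear} if it is an $\F_q$-subspace. The sources choose their codewords independently. Written side by side, these form a word $x\in\cC=\prod_s\cC_s\subseteq\F_q^{m\times n}$. Sink node $t$ receives
\begin{equation}\label{eq:channel}
 y=x\bF_{\cS,t}+z\bF_t,
\end{equation}
where the columns of $z\in\F_q^{m\times|\cE|}$ are the errors on the edges. The number of errors $w_H(z)$ is the number of nonzero columns of $z$.

\begin{definition}
The \emph{minimum distance} $d_{\min,t}$ is the least $w_H(z)$ such that $(x-x')\bF_{\cS,t}=z\bF_t$ for some distinct $x,x'\in\cC$. The code is \emph{$(\tau,L)$-list-decodable} at $t$ if, for every $y$, at most $L$ words $x\in\cC$ satisfy \eqref{eq:channel} for some $z$ with $w_H(z)\le\tau$.
\end{definition}

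Write $\omega(S)=\sum_{s\in S}\omega_s$. The \emph{redundancy} at $t$ is
\begin{equation}\label{eq:delta}
 \delta_t=\min_{\emptyset\ne S\subseteq\cS}\bigl(r_t(S)-\omega(S)\bigr).
\end{equation}
For one source it equals $r_t-\omega$. If $\delta_t<0$, counting shows that $t$ cannot decode even without errors.

\subsection{A Formulation in Terms of Rank}

Let $\F$ be a finite extension of $\F_q$, and let $P\in\F^{n\times r}$ have its rows indexed by the source edges. Let $P_S$ consist of the rows of the edges leaving $S$, and put
\[
 \delta(P)=\min_{\emptyset\ne S\subseteq\cS}\bigl(\rank P_S-\omega(S)\bigr).
\]
A sink node will keep only a set of incoming edges whose columns form a basis of the column space of $\bF_{\cS,t}$. These columns form a matrix $P$ with $r\le n$ and $\delta(P)=\delta_t$. If packets are read as vectors over $\F$, the packets kept are
\begin{equation}\label{eq:rankchannel}
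 y=xP+e,\qquad \rank e\le w_H(z).
\end{equation}

For a subspace $W\subseteq\F^r$, let $Q_W$ be an $r\times(r-\dim W)$ matrix with left kernel $W$. Writing $\row e$ for the row space of $e$, we have
\begin{equation}\label{eq:quotient}
 \rank(eQ_W)=\dim(W+\row e)-\dim W,\qquad \delta(PQ_W)\ge\delta(P)-\dim W.
\end{equation}

\subsection{Existing Results}

\begin{theorem}[\cite{YYN}]\label{the:yyn}
Suppose that there is one source, $m=1$, and $\delta_t\ge0$ for all sink nodes $t$. If $q>\sum_t\binom{|\cE|}{\delta_t}$, then some linear codebook has $d_{\min,t}=\delta_t+1$ for all $t$.
\end{theorem}

Let $p$ be the characteristic of $\F$. One can construct an irreducible polynomial of degree $d$ over $\F$ \cite{shoup}, and find the roots in $\F$ of a polynomial of degree $d$ \cite{berlekamp}, deterministically in time polynomial in $d$, $\log|\F|$ and $p$. Accordingly, \emph{polynomial time} will mean deterministic time polynomial in the size of the network, $\log q$ and $p$. Only these two subroutines depend on $p$. With their zero-error randomized versions \cite{rabin}, the expected time is polynomial in the size of the network and $\log q$.

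\section{Refined Coding Bounds for List Decoding}\label{sec:bounds}

As in \cite{YYN}, the upper bounds come from a classical code attached to each sink node. To that code we apply the counting arguments of \cite{ST,roth}.

\begin{theorem}\label{the:bound}
Let $t$ be a sink node with $\delta_t\ge0$, and let $S$ attain the minimum in \eqref{eq:delta}. For all codebooks of rates $\omega_s$ we have $d_{\min,t}\le\delta_t+1$. Suppose further that the code is $(\tau,L)$-list-decodable at $t$, where $\tau\ge0$ and $L\ge1$ are integers.
\begin{enumerate}
\item If $L<q^m$, then $\tau\le\delta_t-\lfloor(\delta_t+1)/(L+1)\rfloor$.
\item If the codebooks are linear, $d_{\min,t}=\delta_t+1\ge2$ and $r_t(S)\ge(L+1)\delta_t$, then $\tau\le\lfloor L\delta_t/(L+1)\rfloor$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} The bound in 1) exceeds $\lfloor L\delta_t/(L+1)\rfloor=\delta_t-\lceil\delta_t/(L+1)\rceil$ by at most one. The two are equal when $L+1$ divides $\delta_t$ or $\delta_t+1$.

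\begin{IEEEproof}
Write $\delta=\delta_t$ and $r=r_t(S)=\omega(S)+\delta$, and fix the codewords of the sources outside $S$. Choose $r$ edges leaving $S$ whose rows form a basis $B$ of the row space of $\bF_{S,t}$. Each $x\in\prod_{s\in S}\cC_s$ determines a unique $x'\in\F_q^{m\times r}$ with $x\bF_{S,t}=x'B$. An error on one of the chosen edges changes one column of $x'$ arbitrarily.

There are $q^{m\omega(S)}$ choices of $x$, so for at least $q^m$ of them the words $x'$ agree in the first $\omega(S)-1$ columns. Only $\delta+1$ columns remain, which gives $d_{\min,t}\le\delta+1$. For 1), take $L+1$ of these words. Split the remaining columns into $L+1$ parts of size at least $\lfloor(\delta+1)/(L+1)\rfloor$, and form the word that has the common columns and agrees with the $i$th word on the $i$th part. It arises from each of the $L+1$ codewords by at most $\delta+1-\lfloor(\delta+1)/(L+1)\rfloor$ errors.

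For 2), the words $x'$ form a subspace $\cC'$ of codimension $m\delta$ whose nonzero members have more than $\delta$ nonzero columns. Put $\tau'=\lfloor L\delta/(L+1)\rfloor+1\le\delta$ and choose $L+1$ disjoint sets of $\tau'$ columns. Since $(L+1)m\tau'>Lm\delta$, there are matrices $e_0,\dots,e_L$, not all zero, that are supported on these respective sets and congruent modulo $\cC'$. A nonzero $e_i$ is not in $\cC'$, so all the $e_i$ are nonzero, and hence distinct. Thus $e_0$ arises from each of the $L+1$ words $e_0-e_i\in\cC'$ by at most $\tau'$ errors.
\end{IEEEproof}

\section{Achievability and Code Construction}\label{sec:construction}

\subsection{The Main Theorem}

\begin{theorem}\label{the:main}
Let $q$ be a prime power and let $1\le\omega_s\le n_s$, $s\in\cS$, be integers. From these numbers alone one can construct, in polynomial time, linear codebooks of rates $\omega_s$ with packet length $m$ bounded by a fixed polynomial in $n$, such that the following holds. For every acyclic network whose sources have $n_s$ outgoing edges, every set of local encoding kernels over $\F_q$, and every sink node $t$ with $\delta_t\ge0$:
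\begin{enumerate}
\item $d_{\min,t}=\delta_t+1$;
\item for every $L\ge1$, the code is $(\tau,L)$-list-decodable at $t$ with $\tau=\lfloor L\delta_t/(L+1)\rfloor$;
\item given $\bF_{\cS,t}$, $y$ and $L$, one can compute in polynomial time a list of at most $L$ codewords that contains every $x\in\cC$ satisfying \eqref{eq:channel} with $w_H(z)\le\tau$.
\end{enumerate}
The polynomials do not depend on $L$, on the rates or on the number of sources.
\end{theorem}

For one source, 1) is the conclusion of Theorem~\ref{the:yyn}. If $\delta_t\ge2$, the choice $L=\delta_t-1$ handles $\delta_t-1$ errors. The theorem is proved in Section~\ref{sec:proof}.

\subsection{Remainder Codes}

For a space $B$ of matrices, let $\col B$ be the span of all columns of all members of $B$.

\begin{definition}
A linear map $\varphi$ from an $\F$-space $U$ to a space of matrices is \emph{$(h,\alpha)$-expanding} if $\dim\col\varphi(B)\ge\alpha\dim B$ for every subspace $B\subseteq U$ of dimension at most $h$.
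\end{definition}

Here $h\ge1$, so every nonzero $u$ has $\rank\varphi(u)\ge\alpha$. In particular $\varphi$ is injective if $\alpha>0$.

In this subsection $n_s$, $k_s$ and $b$ are arbitrary positive integers, and $n=\sum_sn_s$. Let $\gamma\in\F$ have multiplicative order $\ord\gamma\ge nb$. Number the source edges $0,\dots,n-1$ and put
\[
 g_i(X)=\prod_{j=0}^{b-1}\bigl(X-\gamma^{ib+j}\bigr).
\]
Suppose that $J_s$, $s\in\cS$, are pairwise disjoint intervals of integers in $[b,\ord\gamma)$ with $|J_s|=k_s$. Let $U_s$ be the span of the monomials $X^j$, $j\in J_s$. For $f_s\in U_s$, let $R_s(f_s)$ be the $b\times n_s$ matrix whose columns are the coefficient vectors of the remainders $f_s\bmod g_i$, where $i$ runs over the edges leaving $s$. For $f=(f_s)\in\prod_sU_s$, let $R(f)$ be the $b\times n$ matrix formed by the $R_s(f_s)$. We call $R$ the \emph{remainder code} of height $b$ and dimensions $k_s$.

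\begin{lemma}\label{lem:expand}
For all $h\ge1$ and $P\in\F^{n\times r}$, the map $f\mapsto R(f)P$ is $(h,\Delta-2n^2h/b)$-expanding, where
\[
 \Delta=\min_{\emptyset\ne S\subseteq\cS}\Bigl(\rank P_S-\sum_{s\in S}\frac{k_s}{b}\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $B\subseteq\prod_sU_s$ have dimension $d$ with $1\le d\le h$. Let $B_s$ be its projection to $U_s$, and $d_s=\dim B_s$. Define
\[
 \mu:\bigoplus_sB_s\otimes\F^{n_s}\to\F^b,\qquad f_s\otimes v\mapsto R_s(f_s)v.
\]

We first bound $\dim\ker\mu$. Regard the image $Z$ of $\mu$ as a space of polynomials of degree less than $b$. The sum $T=Z\oplus\bigoplus_sB_s$ is direct because the summands use disjoint sets of monomials. Its dimension $a$ is at most $\sum_s(n_s+1)d_s\le2nh$. For a basis $p_1,\dots,p_a$ of $T$, consider the folded Wronskian
\[
 D(X)=\det\bigl[p_j(\gamma^iX)\bigr]_{0\le i<a,\ 1\le j\le a}.
\]
A change of basis multiplies $D$ by a nonzero scalar. We use three kinds of basis.

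If the $p_j$ have distinct degrees, the coefficient of $X^{\sum\deg p_j}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{\deg p_j}$. Hence $D\ne0$.

If the basis is adapted to the direct sum, we can take $X^{\min J_s}$ out of each column that comes from $B_s$. Hence $D$ is a power of $X$ times a polynomial of degree at most $b\dim Z+\sum_sk_sd_s$.

Finally, let edge $i$ leave $s$. The polynomials $f_s-(f_s\bmod g_i)$, $f_s\in B_s$, form a $d_s$-dimensional subspace of $T$ and are divisible by $g_i$. Extend a basis of this subspace to $T$. Then $d_s$ columns vanish at $\gamma^{ib+j}$ for $0\le j<b-a$, so $D$ has a zero of multiplicity at least $d_s$ at each of these points.

Counting nonzero roots gives $(b-a)\sum_sn_sd_s\le b\dim Z+\sum_sk_sd_s$. Since $\sum_sn_sd_s\le nd$, we obtain
\begin{equation}\label{eq:kernel}
 \dim\ker\mu=\sum_sn_sd_s-\dim Z\le\sum_s\frac{k_s}{b}\,d_s+\frac{2n^2h}{b}\,d.
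\end{equation}

Now let $f^1,\dots,f^d$ be a basis of $B$ in reduced echelon form, and put
\[
 S_l=\{s:\ f^l_s\notin\langle f^1_s,\dots,f^{l-1}_s\rangle\}.
\]
Each $S_l$ is nonempty, because $f^l$ has a nonzero coordinate at which the other basis vectors vanish. Each $s$ lies in exactly $d_s$ of these sets. Let $\Pi_l$ be the span of the vectors $(f^j_s\otimes P_{\{s\}}v)_{s\in\cS}$ with $j\le l$ and $v\in\F^r$. Reduce each $B_s$ modulo $\langle f^1_s,\dots,f^{l-1}_s\rangle$. This sends $\Pi_{l-1}$ to zero and $\Pi_l$ to a space of dimension $\rank P_{S_l}$. Therefore
\[
 \dim\Pi_d\ge\sum_{l=1}^d\rank P_{S_l}\ge\Delta d+\sum_s\frac{k_s}{b}\,d_s.
\]
As $\col(R(B)P)=\mu(\Pi_d)$, subtracting \eqref{eq:kernel} proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:stack}
If $\varphi$ is $(h,\alpha)$-expanding on $U$, so is the map on $U^c$ that stacks $\varphi(u_1),\dots,\varphi(u_c)$ vertically.
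\end{lemma}

\begin{IEEEproof}
Project a subspace $B\subseteq U^c$ to the first factor, with image $B'$ and kernel $B''$. Restriction to the first block of rows maps the column span of the image of $B$ onto $\col\varphi(B')$. Its kernel contains the column span of the image of $B''$. Since $\dim B=\dim B'+\dim B''$, induction on $c$ finishes the proof.
\end{IEEEproof}

\subsection{Low-Rank Errors and Eigenvectors}

From now on $n_s$ and $\omega_s$ are those of Theorem~\ref{the:main}. Fix
\begin{equation}\label{eq:param}
 \eps=\frac1{10n^2},\quad h=\frac{3n^2}{\eps},\quad b=\frac{2n^2h}{\eps},\quad c=8n^2b^2h,\quad M=bc,\quad \ell=n^2M^3+1.
\end{equation}
Then $h=30n^4$, $b=600n^8$ and $\eps b=60n^6$. Let $\F$ be the smallest extension of $\F_q$ with more than $(2nM)^2$ elements, and let $\gamma\in\F$ have order at least $2nM$. Fewer than $(2nM)^2$ elements have smaller order, so $\gamma$ can be found by trial. This order suffices for all remainder codes below, with the intervals $J_s$ placed consecutively from $b$ (from $c$ for a code of height $c$).

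The next lemma supplies both the list-size bound and the main step of the decoder.

\begin{lemma}\label{lem:eigen}
Let $\alpha\le r\le n$ and $0<\beta<\alpha-\eps$, with $\beta b$ an integer. Let $A\subseteq\F^{M\times r}$ be a subspace of dimension at most $h$ such that $\dim\col B\ge\alpha\dim B$ for all subspaces $B\subseteq A$. Then for every $y\in\F^{M\times r}$ and every subset $\mathcal X\subseteq A$,
\begin{equation}\label{eq:eigen}
 \sum_{x\in\mathcal X}\bigl(\beta-\rank(y-x)\bigr)\le\beta.
\end{equation}
Moreover, all $x\in A$ with $\rank(y-x)<\beta$ can be found in polynomial time from $y$ and a basis of $A$.
\end{lemma}

\begin{IEEEproof}
Take the remainder code with one source, $r$ columns, height $b$ and dimension $\beta b$. By Lemma~\ref{lem:expand} with $P$ the identity, it is $(h,r-\beta-\eps)$-expanding, and $r-\beta-\eps>r-\alpha\ge0$. Let $V\subseteq\F^{r\times b}$ be the space of its transposed codewords, so that $\dim V=\beta b$.

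We claim that the multiplication map $A\otimes V\to\F^{M\times b}$ is injective. Otherwise $\sum_{j=1}^dx_jv_j=0$ for some $1\le d\le h$, with the $x_j\in A$ linearly independent and the $v_j\in V$ linearly independent. The $x_j$ placed side by side form a matrix with $rd$ columns and rank at least $\alpha d$. The $v_j$ stacked vertically form a matrix of rank greater than $(r-\alpha)d$. The ranks add up to more than $rd$, so the product cannot be zero. This proves the claim.

Let $a_1,\dots,a_k$ be a basis of $A$, and let $V'$ be the space of $v\in V$ for which $yv$ lies in the image of $A\otimes V$. By the claim there are unique linear maps $T_j:V'\to V$ with $yv=\sum_ja_jT_j(v)$. For $x=\sum_j\lambda_ja_j$, uniqueness gives
\[
 V_x:=\{v\in V:(y-x)v=0\}=\{v\in V':T_j(v)=\lambda_jv\text{ for all }j\}.
\]
The equation $(y-x)v=0$ imposes at most $b\rank(y-x)$ linear conditions, so
\begin{equation}\label{eq:Vx}
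 \dim V_x\ge b\bigl(\beta-\rank(y-x)\bigr).
\end{equation}
Joint eigenspaces for distinct tuples $(\lambda_j)$ are independent. Indeed, given a shortest relation among nonzero eigenvectors with distinct tuples, a suitable $T_j-\lambda$ removes one term and keeps another, which gives a shorter relation. Hence $\sum_x\dim V_x\le\beta b$, and \eqref{eq:eigen} follows.

For the algorithm, extend each $T_j$ arbitrarily to an endomorphism of $V$. For $j=1,\dots,k$ in turn, keep the prefixes $(\lambda_1,\dots,\lambda_j)$ whose joint eigenspace in $V'$ is nonzero. The only candidates for $\lambda_j$ are the roots of the characteristic polynomial of the extended $T_j$. By independence, at most $\beta b$ prefixes survive each step. By \eqref{eq:Vx}, every $x$ with $\rank(y-x)<\beta$ survives to the end, where we test its rank.
\end{IEEEproof}

\subsection{The Construction Algorithm}

Put $k_s=(\omega_s+\eps)b\le2nb$ and $\omega=\omega(\cS)$. The \emph{inner code} $R$ is the remainder code of height $b$ and dimensions $k_s$. The \emph{outer code} $O_s$ of source $s$ is the remainder code with one source, $k_s$ columns, height $c$ and dimension $\omega_sM$. We identify its domain with $\F^{M\times\omega_s}$. Since $k_s-\omega_sM/c=\eps b$ and $2k_s^2h/c\le1$, Lemma~\ref{lem:expand} shows that
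\begin{equation}\label{eq:outer}
 O_s:\F^{M\times\omega_s}\to\F^{c\times k_s}\quad\text{is $(h,\eps b/2)$-expanding.}
\end{equation}

Let $\E$ be the extension of $\F$ of degree $M$, identified with $\F^M$, and let $\sigma$ be its Frobenius automorphism over $\F$. Every matrix in $\F^{M\times M}$ can be written uniquely as $\sum_{j<M}a_j\sigma^j$, where $a_j\in\E$ acts by multiplication. Let $\K=\F(\theta)$ be an extension of $\F$ of degree $\ell$.

\medskip
\noindent\textbf{Algorithm 1} (construction of the codebook of source $s$).
\begin{enumerate}
\item Define the \emph{base encoder} $G_s:\F^{M\times\omega_s}\to\F^{M\times n_s}$ as follows. Given $u_s$, read each of the $c$ rows of $O_s(u_s)$ as the coefficient vector of a polynomial in $U_s$, apply $R_s$ to it, and stack the results.
\item Each column of $G_s(u_s)$ is a sum of $M\times M$ matrices applied to the columns of $u_s$. Replace each of these matrices $\sum_{j<M}a_j\sigma^j$ by $\sum_{j<M}a_j\sigma^jY^j\in\F[Y]^{M\times M}$, where $Y$ is an indeterminate. Call the resulting map $G^Y_s$.
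\item Substitute $Y=\theta$. The codebook $\cC_s$ is the image of $G^\theta_s:\K^{M\times\omega_s}\to\K^{M\times n_s}$.
\end{enumerate}
\medskip

A packet is an element of $\K^M$, so $m=M\ell\,[\F:\F_q]=O(n^{123})$. Once the fields are constructed, all steps are linear algebra of polynomial size. We write $G$, $G^Y$ and $G^\theta$ for the joint encoders of all sources; note that $G^1=G$. The rank and the row space of a matrix of packets are always taken over $\F$, after each entry in $\K$ is expanded into a column of length $\ell$.

Call $u\in\F^{M\times\omega}$ \emph{short} if, for every source, the top $4\eps b$ of the $k_s$ coefficients vanish in each of the $c$ polynomials of Step 1. Shortness consists of at most $4n\eps M$ linear conditions. On short messages the inner code has dimensions $(\omega_s-3\eps)b$. The outer codes are injective and $2n^2h/b=\eps$. Lemmas~\ref{lem:expand} and~\ref{lem:stack} therefore give the following whenever $\delta\le\delta(P)$.
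\begin{enumerate}
\item[E1)] The maps $f\mapsto R(f)P$ and $u\mapsto G(u)P$ are $(h,\delta-(n+1)\eps)$-expanding.
\item[E2)] On short messages, $u\mapsto G(u)P$ is $(h,\delta+2\eps)$-expanding.
\end{enumerate}

\subsection{Distance Properties}

Let $\cR$ be the ring of all finite sums $\sum_{j\ge0}a_j\sigma^jY^j$ with $a_j\in\E$. It is a subring of $\F[Y]^{M\times M}$ and contains the scalars in $\F$.

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item A matrix composed of blocks in $\cR$ has rank over $\F(Y)$ divisible by $M$.
\item Let a matrix over $\F[Y]$ have $N$ columns and entries of degree at most $d$, where $Nd<\ell$. Its right kernel over $\F(Y)$ has a basis of polynomial vectors of degree at most $Nd$ which, at $Y=\theta$, becomes a basis of the right kernel of the specialized matrix over $\K$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) If $f,g\in\cR$ are nonzero and $\deg f\ge\deg g$, subtracting a suitable $a\sigma^jY^jg$ lowers the degree of $f$. So Euclid's algorithm brings the matrix to block echelon form by invertible row operations over $\cR$. Each pivot block has an invertible leading coefficient $a\sigma^j$, and is therefore nonsingular over $\F(Y)$.

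2) A nonzero minor has degree at most $Nd<\ell$, so it does not vanish at $\theta$. Hence the rank is preserved. Apply Cramer's rule with a nonzero minor of maximal size.
\end{IEEEproof}

\begin{lemma}\label{lem:exact}
Let $P\in\F^{n\times r}$ with $r\le n$ and $\delta=\delta(P)\ge0$. For every $L\ge1$, all distinct $u_0,\dots,u_L\in\K^{M\times\omega}$ and every $y\in\K^{M\times r}$,
\[
 \sum_{i=0}^L\rank\bigl(y-G^\theta(u_i)P\bigr)>L\delta.
\]
\end{lemma}

\begin{IEEEproof}
Suppose not. Let $W_i\subseteq\F^r$ be the row space of $y-G^\theta(u_i)P$, and $w_i=\dim W_i$. For a nonempty $I\subseteq\{0,\dots,L\}$, put $W_I=\bigcap_{i\in I}W_i$, $w_I=\dim W_I$ and
\[
 \psi(I)=\sum_{i\in I}(\delta-w_i)-(\delta-w_I).
\]
Then $\psi$ is zero on singletons and nonnegative on the whole index set. Choose $I$ minimal under inclusion subject to $|I|\ge2$ and $\psi(I)\ge0$. Put $\delta'=\delta-w_I$. Since $\psi(I)\le(|I|-1)\delta'$, we have $\delta'\ge0$.

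We also have $|I|\le2n$. Indeed, let $|I|\ge3$. Removing an index with $w_i\ge\delta$ would not decrease $\psi$, so $w_i\le\delta-1$ for all $i\in I$. Then $0>\psi(I\setminus\{i\})\ge|I|-1-\delta$, which gives $|I|\le\delta\le n$.

Fix $i_0\in I$ and consider the homogeneous linear system
\begin{equation}\label{eq:system}
 \bigl(y'-G^Y(u'_i)P\bigr)Q_{W_i}=0\qquad(i\in I),
\end{equation}
where $u'_{i_0}=0$ and the unknowns are $y'$ and the other $u'_i$. Its matrix is composed of blocks in $\cR$, has at most $2n^2M$ columns, and has entries of degree less than $M$. The solutions in which all $u'_i$ vanish form a space of dimension $Mw_I$. At $Y=\theta$ there is a further solution, namely $u'_i=u_i-u_{i_0}$ and $y'=y-G^\theta(u_{i_0})P$. By Lemma~\ref{lem:poly}, the dimension of the solution space over $\F(Y)$ exceeds $Mw_I$ and is divisible by $M$. So it is at least $Mw_I+M$. Specialization cannot raise the rank, so the same bound holds over $\F$ at $Y=1$.

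Requiring every $u'_i$ to be short adds at most $8n^2\eps M<M$ conditions. Hence at $Y=1$ the system has a solution in which the $u'_i$ are short and not all equal. Partition $I$ into classes $I_1,\dots,I_\nu$ according to the value of $u'_i$. Then $\nu\ge2$, and $\psi(I_j)\le0$ for all $j$ by minimality. Therefore
\begin{equation}\label{eq:classes}
 \sum_{j=1}^\nu(\delta-w_{I_j})\ge\sum_{i\in I}(\delta-w_i)\ge\delta'.
\end{equation}

Let $Q=Q_{W_I}$, and let $x_j=G(u'_i)PQ$ for $i\in I_j$. By \eqref{eq:system} and \eqref{eq:quotient}, we have $\rank(y'Q-x_j)\le w_{I_j}-w_I$ and $\delta(PQ)\ge\delta'$. In particular $PQ$ has at least $\delta'+1$ columns. By E2), the $x_j$ are distinct, and their span, of dimension at most $2n\le h$, satisfies the hypothesis of Lemma~\ref{lem:eigen} with $\alpha=\delta'+2\eps$. Take $\beta=\delta'+1/b$. Then \eqref{eq:classes} gives
\[
 \sum_{j=1}^\nu\bigl(\beta-\rank(y'Q-x_j)\bigr)\ge\delta'+\frac{\nu}{b}>\beta,
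\]
contrary to \eqref{eq:eigen}.
\end{IEEEproof}

\section{The Decoding Algorithm}\label{sec:decoding}

\subsection{Outline of Algorithm 2}

The base encoder $G$ has enough structure to be decoded directly, but Lemma~\ref{lem:exact} concerns $G^\theta$. We first decode $G$. We then replace the received word, whose entries lie in $\K$, by a polynomial word that can be explained by exactly the same error spaces. Finally we expand that word in powers of $Y-1$. Each coefficient poses a decoding problem for $G$. The search may branch at every coefficient, but \eqref{eq:eigen} keeps the total number of branches below $2n$.

\subsection{Decoding the Base Code}

\begin{lemma}\label{lem:base}
Let $P\in\F^{n\times r}$ with $r\le n$, let $\delta$ be an integer with $1\le\delta\le\delta(P)$, and let $y\in\F^{M\times r}$. The set $\mathcal U$ of all $u\in\F^{M\times\omega}$ with $\rank(y-G(u)P)<\delta$ can be computed in polynomial time, and
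\begin{equation}\label{eq:base}
 \sum_{u\in\mathcal U}\Bigl(\delta-\tfrac12-\rank\bigl(y-G(u)P\bigr)\Bigr)\le\delta-\tfrac12.
\end{equation}
\end{lemma}

\begin{IEEEproof}
An $M\times r$ matrix $e$ consists of $c$ blocks of size $b\times r$. Let $e^\flat$ be the $c\times br$ matrix whose rows list these blocks. Let $\Gamma$ be the matrix of $f\mapsto R(f)P$ in these coordinates, and let $O(u)$ consist of the $O_s(u_s)$ side by side. For $u\in\mathcal U$ and $e=y-G(u)P$ we have
\[
 y^\flat=O(u)\Gamma+e^\flat.
\]
By E1), $R(f)P$ has rank at least $\delta$ whenever $f\ne0$. Every linear combination of the blocks of $e$ has its rows in $\row e$, and so has rank less than $\delta$. Hence $\Gamma$ has independent rows, and its row space meets that of $e^\flat$ only in zero.

Let $\Gamma^+$ be a right inverse of $\Gamma$, and let $H$ be a matrix whose left kernel is the row space of $\Gamma$. Let $Z$ be the column space of $y^\flat H$; its dimension is at most $br\le nb$. The matrix $y^\flat H=e^\flat H$ has the same rank as $e^\flat$, so $Z$ is also the column space of $e^\flat$. Since $y^\flat\Gamma^+-O(u)=e^\flat\Gamma^+$, the set $\mathcal U$ is contained in
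\[
 \mathcal A=\{u:\text{ all columns of }y^\flat\Gamma^+-O(u)\text{ lie in }Z\}.
\]
This set is empty or an affine space, and linear algebra computes it from $y$.

The direction space of $\mathcal A$ is the product over $s$ of the spaces of those $u_s$ for which all columns of $O_s(u_s)$ lie in $Z$. By \eqref{eq:outer}, a subspace of such a factor with dimension $d\le h$ satisfies $d\eps b/2\le nb$. As $2n/\eps<h$, each factor has dimension at most $2n/\eps$. Thus $\dim\mathcal A\le2n^2/\eps<h$.

If $\mathcal A$ is nonempty, pick $u^*\in\mathcal A$. Apply Lemma~\ref{lem:eigen} to $y-G(u^*)P$ and $A=G(\mathcal A-u^*)P$, with $\alpha=\delta-(n+1)\eps$ and $\beta=\delta-\frac12$. The hypotheses hold by E1) and because $(n+2)\eps<\frac12$. Since $u\mapsto G(u)P$ is injective, this yields $\mathcal U$ and \eqref{eq:base}.
\end{IEEEproof}

\subsection{Lifting the Received Word}

\begin{lemma}\label{lem:lift}
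Let $N\le nM$. From a row vector $y\in\K^N$ one can compute in polynomial time a vector $\hat y\in\F[Y]^N$ of polynomially bounded degree with the following property. For every matrix $A(Y)$ over $\F[Y]$ with $N$ columns and entries of degree at most $M$, the vector $y$ lies in the $\K$-span of the rows of $A(\theta)$ if and only if $\hat y$ lies in the $\F(Y)$-span of the rows of $A(Y)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal N$ be the $\F$-space of column vectors $v\in\F[Y]^N$ of degree at most $NM$ with $y\,v(\theta)=0$. Compute a basis of $\mathcal N$, and apply Lemma~\ref{lem:poly} to the matrix whose rows are the transposed basis vectors. This is allowed because $N^2M<\ell$. We obtain at most $N$ row vectors $\hat y_0,\hat y_1,\dots$ of degree at most $N^2M$ that annihilate $\mathcal N$, such that $y$ is a $\K$-linear combination of the $\hat y_j(\theta)$. Put
\[
 \hat y=\sum_jY^{j(2N^2M+1)}\,\hat y_j.
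\]
For every $v$ of degree at most $NM$,
\[
 y\,v(\theta)=0\iff\hat y_jv=0\text{ for all }j\iff\hat yv=0,
\]
where the last step uses $\deg(\hat y_jv)\le2N^2M$. A vector lies in the row span of a matrix exactly when it annihilates the right kernel. So it remains to apply these equivalences to the kernel basis of $A(Y)$ given by Lemma~\ref{lem:poly}.
\end{IEEEproof}

\subsection{Algorithm 2}

The input is a matrix $P\in\F^{n\times r}$ with $r\le n$ and $\delta=\delta(P)\ge1$, and a word $y\in\K^{M\times r}$. Identify $M\times r$ matrices with row vectors of length $N=Mr$. Let $\hat y$ be given by Lemma~\ref{lem:lift}, and put $\eta=Y-1$.

For a sequence $\mathbf u=(u_0,\dots,u_{a-1})$ in $\F^{M\times\omega}$, expand
\[
 \hat y-G^Y\Bigl(\sum_{j<a}u_j\eta^j\Bigr)P=\sum_{j\ge0}e_j(\mathbf u)\,\eta^j,
 \qquad\text{and put}\qquad W(\mathbf u)=\sum_{j<a}\row e_j(\mathbf u).
\]
Call $\mathbf u$ a \emph{branch} of length $a$ if $\dim W(\mathbf u)<\delta$. Appending a term $u_a$ leaves $e_0,\dots,e_{a-1}$ unchanged and subtracts $G(u_a)P$ from $e_a$. Let $W=W(\mathbf u)$. By \eqref{eq:quotient}, the longer sequence is a branch if and only if
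\begin{equation}\label{eq:extend}
 \rank\bigl(e_a(\mathbf u)Q_W-G(u_a)PQ_W\bigr)<\delta-\dim W.
\end{equation}

\medskip
\noindent\textbf{Algorithm 2} (list decoding).
\begin{enumerate}
\item Compute $\hat y$ and put $a^*=\max(\deg\hat y,0)+NM+1$. Start with the empty branch.
\item For $a=0,\dots,a^*-1$, extend each branch of length $a$ by all solutions $u_a$ of \eqref{eq:extend}. Find them by Lemma~\ref{lem:base}, applied with $PQ_W$ and $\delta-\dim W$.
\item For each branch $\mathbf u$ of length $a^*$, solve the $\K$-linear system $(y-G^\theta(u)P)Q_{W(\mathbf u)}=0$ and output the solution $u$.
\end{enumerate}
\medskip

\begin{lemma}\label{lem:decode}
Algorithm 2 runs in polynomial time and outputs exactly the $u\in\K^{M\times\omega}$ with $\rank(y-G^\theta(u)P)<\delta$.
\end{lemma}

\begin{IEEEproof}
Give a branch $\mathbf u$ the weight $\delta-\frac12-\dim W(\mathbf u)$, which is at least $\frac12$. By \eqref{eq:quotient} and \eqref{eq:base}, the total weight of the one-term extensions of a branch is at most the weight of that branch. So there are fewer than $2\delta$ branches of each length. As $a^*$ is polynomially bounded, so is the running time.

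For a subspace $W\subseteq\F^r$ with $\dim W<\delta$, let $A_W(Y)$ be the matrix of the map
\[
 (u,e)\mapsto G^Y(u)P+e,
\]
acting on row vectors. Here $e$ ranges over the $M\times r$ matrices with $eQ_W=0$, written in a basis defined over $\F$. By E1), the rows of $A_W(1)$ are independent. By Lemma~\ref{lem:exact} with $L=1$, at most one $u$ satisfies
\begin{equation}\label{eq:erasure}
 \bigl(y-G^\theta(u)P\bigr)Q_W=0.
\end{equation}
By Lemma~\ref{lem:lift}, such a $u$ exists if and only if $\hat y$ lies in the row span of $A_W(Y)$.

Let $\mathbf u$ be a branch of length $a^*$ and $W=W(\mathbf u)$. Modulo $\eta^{a^*}$, the vector $\hat y$ is a polynomial combination of the rows of $A_W(Y)$. Let $v$ belong to the kernel basis of $A_W(Y)$ from Lemma~\ref{lem:poly}. Then $\hat yv$ is divisible by $\eta^{a^*}$ and has degree less than $a^*$, so it is zero. Hence $\hat y$ lies in the row span, and \eqref{eq:erasure} has exactly one solution. Thus Step 3 is well defined, and its outputs have error rank less than $\delta$.

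Conversely, suppose that $W'=\row(y-G^\theta(u)P)$ has dimension less than $\delta$. Then $\hat y=G^Y(\hat u)P+\hat e$ for some $\hat u$ and $\hat e$ over $\F(Y)$ with $\hat eQ_{W'}=0$. Some maximal minor of $A_{W'}(Y)$ is nonzero at $Y=1$, so Cramer's rule shows that $\hat u$ and $\hat e$ are power series in $\eta$. The first $a^*$ coefficients of $\hat u$ form a branch $\mathbf u$ with $W(\mathbf u)\subseteq W'$. Its prefixes are branches too, so Step 2 finds it. The output for this branch satisfies \eqref{eq:erasure} for $W'$ as well, and therefore equals $u$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:main}}\label{sec:proof}

Take the codebooks of Algorithm 1. Apply Lemma~\ref{lem:exact} with $L=1$ and $y=G^\theta(u_0)P$. It shows that
\begin{equation}\label{eq:mrd}
 \rank\bigl(G^\theta(u)P\bigr)>\delta(P)\qquad\text{for all }u\ne0,
\end{equation}
whenever $P$ has at most $n$ columns and $\delta(P)\ge0$. With $P$ the identity, this shows that $G^\theta$ is injective, so $|\cC_s|=q^{m\omega_s}$.

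Let $t$ be a sink node with $\delta_t\ge0$, and pass to the channel \eqref{eq:rankchannel}. By \eqref{eq:mrd} we have $d_{\min,t}\ge\delta_t+1$, and Theorem~\ref{the:bound} gives equality. This proves 1).

Let $\tau=\lfloor L\delta_t/(L+1)\rfloor$. Since $(L+1)\tau\le L\delta_t$, Lemma~\ref{lem:exact} shows that at most $L$ codewords $x$ have $\rank(y-xP)\le\tau$. By \eqref{eq:rankchannel}, they include every codeword from which the received word arises by at most $\tau$ errors. This proves 2).

If $\delta_t=0$, then $\tau=0$ and decoding amounts to solving a linear system. Otherwise $\tau<\delta_t$. In that case run Algorithm 2 and keep the codewords with $\rank(y-xP)\le\tau$. By Lemma~\ref{lem:decode} this proves 3); the number $L$ is used only in the final test. \hfill\IEEEQED

\medskip
\textbf{Remark:} For one source and $P$ the identity, $\cC$ is a maximum rank distance code over $\F$, and a nearest codeword to \emph{every} received word can be found in polynomial time. If Algorithm 2 has an output, take the closest one. Otherwise take the codeword that agrees with $y$ in the first $\omega$ columns. It exists by \eqref{eq:mrd} and a dimension count, and it lies within rank distance $n-\omega$ of $y$. This contrasts with the hardness result for Gabidulin codes in \cite{gaborit}.

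\section{Concluding Remarks}

For given linear kernels on an acyclic network, packets of polynomial length make the refined Singleton bound compatible with efficient list decoding up to $\delta_t-1$ errors. The sources need not know the kernels or each other's messages, and each sink node may choose its own list size after transmission.

Three questions remain. Our packet length $O(n^{123})$ is far too large for practical use, and we have not tried to optimize it. Our codebooks are vector-linear, and we do not know whether scalar codebooks as in Theorem~\ref{the:yyn} can have the same decoding guarantee. Finally, apart from the cases settled by Theorem~\ref{the:bound}, a gap of one error remains between the upper bound and the radius achieved.

\end{document}
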